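# The price of overlapping segments in choice-based network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The choice-based linear program (CDLP) with multinomial logit (MNL) segments is easy when consideration sets are disjoint, and hard when they overlap. We ask how this depends on the *amount* of overlap: the largest number $d\ge2$ of segments that consider the same product. The answer is governed by

$$\gamma_d=\frac{(d-1)^{d-1}}{d^d}\sim\frac1{ed}.$$

Under any regular choice model and on any network, a seller who cannot observe segments can earn $\gamma_d$ times the revenue of a seller who can. This holds for both the CDLP and the exact dynamic program. The constant is best possible for every $d$, already under MNL.

For MNL segments, we obtain a deterministic polynomial-time $\gamma_d$-approximation for the CDLP and its column generation subproblem. We also prove that every constant ratio above $18\gamma_d$ is NP-hard, so the best polynomial-time ratio is $\Theta(1/d)$ unless P = NP. For general regular segments accessed through their choice probabilities, every constant ratio above $\gamma_d$ for the subproblem requires exponentially many queries.

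**Key words:** choice behavior, multinomial logit, consideration sets, column generation, hardness of approximation.

## 1 Introduction

Choice-based revenue management commonly divides customers into segments, each with its own consideration set. The seller does not know the segment of the next customer, and must show the same offer set to all of them. This costs nothing if the consideration sets are disjoint. If they overlap, a cheap product opened for one segment may divert another segment from an expensive one.

Miranda Bront, Méndez-Díaz and Vulcano [23] extended the CDLP to overlapping MNL segments. They showed that the column generation subproblem becomes NP-hard, and solved it with a greedy heuristic backed by an integer program. Their analysis treats overlap as either present or absent. Yet in their three test networks, which have 4, 10 and 40 segments, no product is considered by more than 3, 2 and 2 segments respectively. Such sparsity is to be expected. A larger network has more markets and more segments, but a given itinerary and fare still interests only a few of them.

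This suggests a question. *If each product is considered by at most $d$ segments, how much can overlap cost, in revenue and in computation?* We place no limit on the number of segments, the size of the consideration sets, the fares or the pattern of intersections. Our answer has three parts.

1. **Revenue.** For regular choice models, a class that includes MNL, observing segments multiplies the optimal revenue by at most $1/\gamma_d$ (Theorem 1). MNL instances approach this factor (Theorem 2). One might have expected the factor $d$, which is the answer when there are only $d$ segments in total. The true factor is $4$ for $d=2$ and $27/4$ for $d=3$, and it is asymptotic to $ed$.

2. **Computation under MNL.** The CDLP and its subproblem have a polynomial-time $\gamma_d$-approximation (Theorem 1). Every constant ratio above $\min\{11/12,\,18\gamma_d\}$ is NP-hard (Theorem 3).

3. **Computation under general regular choice.** Consider algorithms for the subproblem that know an optimal set for each segment and make subexponentially many queries to the choice probabilities. Among them, the ratio $\gamma_d$ is exactly optimal (Theorem 4).

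The algorithm is simple, and most of the work lies in showing how little it can be improved.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents the algorithm and its guarantees. Section 5 shows that the revenue bound is sharp. Section 6 contains the two complexity results, and Section 7 concludes.

## 2 Literature review

The CDLP is due to Gallego et al. [12], and Liu and van Ryzin [21] developed it for disjoint segments. For overlapping segments, the usual tractable relaxation gives each segment its own offer set; see Talluri [28] and Gallego et al. [13]. Meissner et al. [22] tighten this relaxation with product cuts, and Strauss and Talluri [26] identify intersection structures for which such cuts are exact. We determine the worst-case ratio of the basic relaxation for each $d$.

The subproblem is assortment optimization under a mixture of MNL models. Rusmevichientong et al. [25] prove that it is NP-hard with two segments. They, and Berbeglia and Joret [5], give guarantees for revenue-ordered sets in terms of quantities such as the number of products and the range of fares. With $L$ segments, personalization can multiply revenue by up to $L$; see El Housni and Topaloglu [8] and Gallego and Berbeglia [11]. We know of no earlier guarantee that depends on $d$ alone.

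The closest hardness result is that of Désir et al. [7], who rule out a factor $L^{1-\epsilon}$ by a reduction from independent set. On graphs of bounded degree, that approach transfers the hardness factor $\Omega(d/\log^2d)$ of [6]. It cannot give a factor linear in $d$, because bounded-degree independent set has an $o(d)$-approximation [15].

Several of our tools are borrowed.

- Sampling at rate $1/d$ is used by Balcan and Blum [4], Aouad et al. [2] and Feldman et al. [9] when each *customer* considers few products. We sample segments rather than products, which allows consideration sets of any size.
- The derandomization follows Koller and Megiddo [19]. The step that removes excess sales is the sub-assortment sampling of Feng et al. [10].
- Lemma 2 extends the fact that acyclic digraphs may have no directed cut much above one quarter of their arcs (Alon et al. [1]). Lee [20] uses such digraphs in a pricing reduction. Geometrically spaced fares appear in [2, 7].
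- Section 6.1 uses the reduction scheme of Khot et al. [17] and the principle of matching two moments, as in Austrin and Mossel [3].
- Section 6.2 hides a set in a matroid rank function, as Svitkina and Fleischer [27] do.

## 3 Model

A network has $m$ legs with capacities $c$, products $N=\{1,\dots,n\}$ with fares $r\ge0$, and a leg-product incidence matrix $A$. There are $T$ periods, each with at most one arrival. In each period, a customer of segment $l\in\{1,\dots,L\}$ arrives with probability $\lambda_l$.

Segment $l$ has a consideration set $C_l\subseteq N$. When $S$ is offered, its customers buy product $j$ with probability $P_{lj}(S)$. This probability depends only on $S\cap C_l$, and it is zero unless $j\in S\cap C_l$. The segment is *regular* if

$$P_{lj}(S)\ge P_{lj}(S')\qquad\text{whenever } j\in S\subseteq S'.$$

The main example is the MNL model, in which

$$P_{lj}(S)=\frac{v_{lj}}{v_{l0}+\sum_{i\in S\cap C_l}v_{li}},\qquad j\in S\cap C_l,$$

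with positive weights. We call the segments *tractable* if two tasks take polynomial time: evaluating $P_{lj}(S)$, and maximizing $\sum_jw_jP_{lj}(S)$ over $S$ for any given $l$ and $w$. MNL segments are tractable [29].

The *overlap* of an instance is $\max_j|\{l:j\in C_l\}|$. Throughout, $d\ge2$ is an upper bound on the overlap. Note that

$$\gamma_d=\max_{0\le p\le1}p(1-p)^{d-1},\qquad \frac1{ed}<\gamma_d<\frac1{e(d-1)}.$$

The *sales vector* $s(S)$ of an offer set has entries $s_j(S)=\sum_l\lambda_lP_{lj}(S)$.

### 3.1 Dynamic programming formulation

Let $V^{DP}$ be the optimal expected revenue of a seller who, in each period, offers a set of available products without seeing the segment. This is the value of the dynamic program in [23]. As usual, randomization and dependence on the history do not increase it.

Let $\bar V^{DP}$ be the optimal expected revenue of an *informed* seller, who sees the segment before choosing the set.

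### 3.2 Linear programming formulation

The expected sales vectors available to the two sellers form the polytopes

$$\mathcal Y=\operatorname{conv}\{s(S):S\subseteq N\},\qquad \bar{\mathcal Y}=\sum_l\lambda_l\operatorname{conv}\{P_l(S):S\subseteq C_l\},$$

where $P_l(S)=(P_{lj}(S))_{j\in N}$. Clearly $\mathcal Y\subseteq\bar{\mathcal Y}$. The CDLP can be written as

$$V^{CDLP}=\max\{T\,r^\top y:\ TAy\le c,\ y\in\mathcal Y\}.\tag{1}$$

Replacing $\mathcal Y$ by $\bar{\mathcal Y}$ gives the segment-based relaxation. We denote its value by $\bar V^{LP}$.

Given dual prices $\pi$ for the legs, let $w=r-A^\top\pi$. The column generation subproblem and its informed counterpart are

$$Z(w)=\max_{S\subseteq N}w^\top s(S),\qquad \bar Z(w)=\sum_l\lambda_l\max_{S\subseteq C_l}w^\top P_l(S).\tag{2}$$

On a single leg with capacity $T$, capacity never restricts sales, so

$$V^{DP}=V^{CDLP}=TZ(r),\qquad \bar V^{DP}=\bar V^{LP}=T\bar Z(r).\tag{3}$$

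It is therefore enough to prove our negative results for (2). Rescaling all arrival rates by the same factor changes no ratio, so our constructions ignore the normalization $\sum_l\lambda_l\le1$.

## 4 Solving the CDLP under bounded overlap

The greedy heuristic of [23] has no guarantee in terms of $d$. To see this, take one MNL segment with no-purchase weight 1. Give it one product with margin 2 and weight $k^2$, and $k\ge2$ products with margin $k$ and weight $1/k$. The heuristic starts with the first product and never removes it, so it earns less than 3. The other products together earn $k/2$. We therefore use a different procedure.

### 4.1 The isolation algorithm

Suppose that each segment $l$ has a target set $S_l\subseteq C_l$, possibly random. The following procedure merges the targets into a single offer set.

**Isolation algorithm**

1. Independently for each segment $l$, draw $S_l$. Independently of these draws, *select* each segment with probability $1/d$.
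2. Offer product $j$ if exactly one selected segment considers $j$, and $j$ belongs to the target set of that segment.

The next lemma analyzes the procedure, derandomizes it, and removes excess sales.

**Lemma 1** *Suppose that the segments are regular and the overlap is at most $d$. Let $y=\sum_l\lambda_l\,\mathbb E P_l(S_l)$. There is a random offer set, containing only products with $y_j>0$, whose expected sales vector is exactly $\gamma_dy$. In particular,*

$$\gamma_d\bar{\mathcal Y}\subseteq\mathcal Y\subseteq\bar{\mathcal Y}.$$

*Given explicit distributions for the $S_l$ and access to the choice probabilities, the distribution of this offer set can be computed in deterministic polynomial time.*

**Proof.** There are three steps.

1. *Enough is sold.* Let $\xi_l$ indicate that $l$ is selected, and let $S$ be the output of the algorithm. Define
$$Y_j=\sum_l\lambda_lP_{lj}(S_l)\,\xi_l\prod_{k\ne l:\ j\in C_k}(1-\xi_k).$$
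If the term for $l$ is nonzero, then $j\in S\cap C_l\subseteq S_l$, and regularity gives $P_{lj}(S)\ge P_{lj}(S_l)$. Hence $s(S)\ge Y$. For $j\in C_l$ the product has at most $d-1$ factors, so $\mathbb EY\ge\gamma_dy$.

2. *Few outcomes suffice.* Reveal the pairs $(S_l,\xi_l)$ one segment at a time. By independence, the conditional expectation of $Y$ given a partial outcome can be computed directly. We maintain at most $n+1$ partial outcomes whose conditional expectations contain $\mathbb EY$ in their convex hull.

   To process the next segment, extend each partial outcome in every possible way. The convex hull still contains $\mathbb EY$. A basic feasible solution of the corresponding linear system reduces the list to $n+1$ outcomes again. Each system has the same right-hand side and coefficients of polynomial size. We finish with at most $n+1$ sets $S^a$ and probabilities $\theta_a$ such that
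$$y':=\sum_a\theta_a\,s(S^a)\ge\gamma_dy.$$

3. *Excess sales can be removed.* Choose $\beta_j\in[0,1]$ with $\beta_jy'_j=\gamma_dy_j$, taking $\beta_j=0$ if $y_j=0$. For each $a$, run the following deterministic process for one unit of time. Start with $S^a$, and let sales accumulate at the rates $s(\cdot)$ of the current set. Withdraw product $j$ as soon as its sales reach $\beta_js_j(S^a)$.

   By regularity, $j$ sells at rate at least $s_j(S^a)$ until it is withdrawn, so every target is met by time 1. The time spent on each set defines a distribution on at most $n+1$ nested sets, and these times solve a triangular linear system. Mixing the distributions with weights $\theta_a$ gives expected sales $\gamma_dy$. $\square$

### 4.2 Revenue guarantees

**Theorem 1** *Suppose that the segments are regular and the overlap is at most $d$. Then, for every network, capacity vector, horizon and margin vector $w$,*

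$$Z(w)\ge\gamma_d\bar Z(w),\qquad V^{CDLP}\ge\gamma_d\bar V^{LP},\qquad V^{DP}\ge\gamma_d\bar V^{DP}.$$

*If the segments are also tractable, then an offer set of value at least $\gamma_d\bar Z(w)$ and a CDLP solution of value at least $\gamma_d\bar V^{LP}$ can be found in deterministic polynomial time.*

**Proof.** For the subproblem, apply Lemma 1 with $S_l$ optimal for segment $l$. The random offer set has expected value $\gamma_d\bar Z(w)$, and we return the best set in its support.

For the CDLP, let $y$ be optimal for the relaxation. Then $\gamma_dy$ is feasible in (1). To compute $y$, write the relaxation with one variable for each pair $(l,S)$ and with $m+L$ constraints. Separation in its dual consists of single-segment problems. For tractable segments, the ellipsoid method [14] therefore finds $y$ together with explicit distributions for the $S_l$, and Lemma 1 applies. For MNL segments, the compact formulation of [13] can be used instead.

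For the dynamic program, the uninformed seller simulates an optimal informed policy on a virtual copy of the inventory. In a given period and virtual state, that policy prescribes sets $S_l$, with sales vector $y$. The seller offers the random set of Lemma 1 and updates the copy as follows:

- If product $j$ is really sold, a virtual sale of $j$ is recorded.
- If nothing is sold, a virtual sale of $j$ is recorded with probability $(1-\gamma_d)y_j/(1-\gamma_d\sum_iy_i)$, and no sale is recorded with the remaining probability. This is well defined because $\sum_iy_i\le1$.

A virtual sale of $j$ has total probability $y_j$, so the copy evolves exactly as under the informed policy. Every real sale is also virtual, so the real inventory is at least the virtual one. Offered products have $y_j>0$ and are therefore available. In each period, the expected real revenue is $\gamma_d$ times the expected virtual revenue. $\square$

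Since $\bar Z\ge Z$ and $\bar V^{LP}\ge V^{CDLP}$, both algorithms are $\gamma_d$-approximations.

The subproblem routine can also be used inside the column generation algorithm of [23]. Let $(\pi,\sigma)$ be optimal duals of the reduced CDLP, where $\sigma$ is the price of time. If the routine finds no entering column, then $\sigma\ge\gamma_d\bar Z(w)$. By weak duality for the relaxation, the current value then satisfies

$$c^\top\pi+T\sigma\ \ge\ \gamma_d\big(c^\top\pi+T\bar Z(w)\big)\ \ge\ \gamma_d\bar V^{LP}.$$

## 5 Sharpness of the revenue bound

All our negative results use one combinatorial problem. A *$d$-system* $I$ consists of a finite set of variables and a probability distribution $\omega$ on $d$-tuples $(u_1,\dots,u_d)$ of variables, called *clauses*. Repetitions within a clause are allowed. We call $u_1$ the *head* and the other entries the *tails*. The value of an assignment $f$ is

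$$\mathbb E_\omega\Big[f(u_1)\prod_{k=2}^d\big(1-f(u_k)\big)\Big].$$

Let $\operatorname{opt}(I)$ be the maximum over assignments with values in $\{0,1\}$. Let $\operatorname{opt}^*(I)$ be the maximum over assignments with values in $[0,1]$. A binary assignment *satisfies* a clause if it gives 1 to the head and 0 to all tails.

A clause will become a product that earns revenue from its head and diverts the customers of its tails. For this to work, the tails must pay higher fares than the head. We therefore call a system *ordered* if its variables have nonnegative integer levels $\ell(u)$ such that, in every clause, the head is strictly below all tails.

### 5.1 From clauses to MNL segments

**Lemma 2** *For every $d$-system $I$ and integer $h\ge1$, there is an ordered $d$-system $I_h$ with levels below $2^h$ such that*

$$\operatorname{opt}(I)\le\operatorname{opt}(I_h)\le\operatorname{opt}^*(I)+h^{-1/2}.$$

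*For fixed $d$ and $h$, it can be built in polynomial time.*

**Proof.** The variables are pairs $(u,z)$ with $z\in\{0,1\}^h$. The level of $(u,z)$ is the integer with binary expansion $z$. A clause is drawn as follows. Draw $(u_1,\dots,u_d)$ from $\omega$, a uniform $t\in\{0,\dots,h-1\}$, and a uniform prefix $b\in\{0,1\}^t$. Then draw, independently and uniformly, a string $z_1$ extending $b0$ and strings $z_2,\dots,z_d$ extending $b1$. The clause is $((u_1,z_1),\dots,(u_d,z_d))$.

This system is ordered. Assignments that ignore $z$ prove the first inequality.

For the second, fix a binary assignment $F$. Let $f_b(u)$ be the average of $F(u,z)$ over the strings $z$ that extend $b$. The value of $F$ is

$$\mathbb E\Big[f_{b0}(u_1)\prod_{k\ge2}\big(1-f_{b1}(u_k)\big)\Big]\le\operatorname{opt}^*(I)+\mathbb E\,\big|f_{b0}(u_1)-f_{b1}(u_1)\big|.$$

For fixed $u$, the values $f_b(u)$ along the prefixes of a random string form a martingale. Its increments are $\pm(f_{b0}(u)-f_{b1}(u))/2$, and its final variance is at most $1/4$. Averaging over $t$ gives $\mathbb E(f_{b0}(u)-f_{b1}(u))^2\le1/h$. The Cauchy–Schwarz inequality completes the proof. $\square$

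**Lemma 3** *For every ordered $d$-system $I$ and rational $\eta\in(0,1)$, there is an MNL instance with overlap at most $d$ such that*

$$\frac{\operatorname{opt}(I)}{1+\eta}\le Z(r)\le\operatorname{opt}(I)+2\eta,\qquad \bar Z(r)\ge\frac1{1+\eta}.$$

*For bounded levels, it can be built in polynomial time.*

**Proof.** Let $W_u$ be the total weight of the clauses with head $u$. Create one product for each clause of positive weight. A clause with head $u$ has fare $\eta^{-2\ell(u)}$.

Create one segment for each variable $u$ with $W_u>0$. It has rate $\lambda_u=W_u\,\eta^{2\ell(u)-1}$ and no-purchase weight 1, and it considers the clauses that contain $u$. Clause $j$ has preference weight $\eta\,\omega_j/W_u$ if $u$ is its head, and $1/\eta$ if $u$ is a tail. The overlap is at most $d$.

Given $S$, call segment $u$ *clear* if no clause in $S$ has $u$ as a tail. Let $W_u(S)$ be the weight of the clauses in $S$ with head $u$. We use two facts.

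1. A clear segment contributes $W_u(S)/(1+\eta W_u(S)/W_u)$ to $r^\top s(S)$. This lies between $W_u(S)/(1+\eta)$ and $W_u(S)$.

2. Any other segment contributes at most $2\eta W_u$. Indeed, its MNL denominator is at least $1/\eta$, so the clauses with head $u$ contribute at most $\eta W_u$. The clauses with tail $u$ have fares at most $\eta^{-2(\ell(u)-1)}$, so they contribute at most $\lambda_u\eta^{-2(\ell(u)-1)}=\eta W_u$.

Given a binary assignment, offer the clauses that it satisfies. Their heads are clear, which gives the lower bound on $Z(r)$.

Conversely, given $S$, assign 1 to the clear segments and 0 to all other variables. This satisfies every clause in $S$ with a clear head, which gives the upper bound.

Finally, the informed seller can offer each segment exactly the clauses that it heads, earning $\sum_uW_u/(1+\eta)=1/(1+\eta)$. $\square$

### 5.2 The exact worst-case ratio

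**Theorem 2** *For every $d\ge2$, none of the three inequalities in Theorem 1 holds with a constant larger than $\gamma_d$, even for MNL segments on a single leg.*

**Proof.** Let $I$ have one variable $u$ and the single clause $(u,\dots,u)$. Then $\operatorname{opt}^*(I)=\max_pp(1-p)^{d-1}=\gamma_d$. Lemmas 2 and 3 give MNL instances with

$$Z(r)/\bar Z(r)\le(1+\eta)\big(\gamma_d+h^{-1/2}+2\eta\big).$$

Let $h\to\infty$ and $\eta\to0$, and apply (3). $\square$

## 6 Complexity of the column generation subproblem

Theorem 2 limits only those algorithms that are measured against the segment-based bound. An algorithm built on a stronger relaxation might do much better. This section rules that out.

### 6.1 MNL segments

**Theorem 3** *Fix $d\ge2$ and a constant $\alpha$ with $\min\{11/12,\,18\gamma_d\}<\alpha\le1$. For MNL segments with overlap at most $d$, it is NP-hard to approximate $Z(r)$ within ratio $\alpha$. The same holds for $V^{CDLP}$ on a single leg. Under the Unique Games Conjecture, 18 can be replaced by 9.*

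We use two published results for the bound $18\gamma_d$.

A *unique game* is a bipartite graph, regular on the left side, with a permutation $\psi_{ab}$ of $\{1,\dots,K\}$ on each edge $(a,b)$. A labeling of the vertices satisfies this edge if $\operatorname{label}(a)=\psi_{ab}(\operatorname{label}(b))$.

**Fact A** (Bhangale and Khot [6], building on the 2-to-2 Games Theorem [18]). *For every $\delta>0$ there is a $K$ for which it is NP-hard to distinguish between the following cases.*

- *Yes: some labeling satisfies all edges at a fraction at least $1/2-\delta$ of the left vertices.*
- *No: every labeling satisfies at most a fraction $\delta$ of the edges.*

Give $\{0,1\}^K$ the product measure in which each bit has mean $1/3$. Let $U_\rho f(x)$ be the expectation of $f$ after each bit of $x$ is independently resampled from this measure with probability $1-\rho$.

**Fact B** (Hypercontractivity [24, Chapter 10]). *If $p>2$ and $0\le\rho\le(p-1)^{-1/2}\,3^{1/p-1/2}$, then $\|U_\rho f\|_p\le\|f\|_2$ for all $f$.*

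The reduction rests on two distributions on $\{0,1\}^d$. Draw a pair $(x_1,q)$ from this table:

| Probability | $x_1$ | $q$ |
|---|---|---|
| $1/9$ | 1 | $0$ |
| $2/9$ | 1 | $3/4$ |
| $6/9$ | 0 | $1/4$ |

Under $\mu$, keep $x_1$ and draw $x_2,\dots,x_d$ independently with mean $q$. Under $\nu$, discard $x_1$ and draw all $d$ bits independently with mean $q$. The table gives

$$\mathbb Ex_1=\mathbb Eq=\tfrac13,\qquad \mathbb E[x_1q]=\mathbb Eq^2=\tfrac16.$$

Thus $\mu$ and $\nu$ have the same first and second moments. However, the pattern $(1,0,\dots,0)$ has probability at least $1/9$ under $\mu$, and at most $\gamma_d$ under $\nu$. The next lemma shows that only functions with an influential coordinate can exploit this difference.

Fix a rational $\eta\in(0,1)$ and put $\theta=\sqrt{1-\eta}$. Let $D_if$ be the value of $f$ with bit $i$ set to 1, minus its value with bit $i$ set to 0. Define $\operatorname{Inf}_i(f)=\|U_\theta D_if\|_2^2$, which is a convex function of $f$. If $f$ takes values in $[0,1]$, then $\operatorname{Inf}_i(f)\le1$. Each bit has variance $2/9$, so the orthonormal Fourier expansion of such an $f$ also gives

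$$\sum_i\operatorname{Inf}_i(f)=\frac92\sum_{J\ne\emptyset}|J|(1-\eta)^{|J|-1}\hat f(J)^2\le\frac9{2\eta}.\tag{4}$$

We write $(x^1,\dots,x^d)\sim\mu^K$ when the $K$ tuples $(x^1_i,\dots,x^d_i)$ are independent draws from $\mu$.

**Lemma 4** *There is a $\tau>0$, depending only on $d$ and $\eta$, with the following property. If $f:\{0,1\}^K\to[0,1]$ has $\operatorname{Inf}_i(f)\le\tau$ for all $i$, then $G=U_{1-\eta}f$ satisfies*

$$\mathbb E_{\mu^K}\Big[G(x^1)\prod_{k=2}^d\big(1-G(x^k)\big)\Big]\le\gamma_d+\eta.\tag{5}$$

**Proof.** Under $\nu^K$, the strings $x^1,\dots,x^d$ are independent and identically distributed once we condition on the $K$ values of $q$. The conditional expectation of the product therefore has the form $g(1-g)^{d-1}$ with $g\in[0,1]$, and it is at most $\gamma_d$.

Now replace $\nu$ by $\mu$, one coordinate at a time. At every stage, each individual string $x^k$ has the product distribution with mean $1/3$.

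To replace coordinate $i$, condition on all the other coordinates. The $k$-th factor becomes $a_k+b_kx_i^k$, where $a_k\in[0,1]$ and $|b_k|=|D_iG(x^k)|\le1$. Expand the product. Terms containing at most two of the bits $x_i^k$ have the same expectation under $\mu$ and $\nu$. The expectation of any other term changes by at most a product of three of the $|b_k|$, and hence by at most the average of their cubes. The replacement therefore changes the expectation by at most $2^d\,\mathbb E|D_iG|^3$.

Since $\theta<1$, Fact B applies with $\rho=\theta$ for some $p\in(2,3]$ that depends only on $\eta$. We have $D_iG=(1-\eta)\,U_\theta(U_\theta D_if)$ and $|D_iG|\le1$, so

$$\mathbb E|D_iG|^3\le\mathbb E|D_iG|^p\le\operatorname{Inf}_i(f)^{p/2}.$$

By (4), the total change is at most $2^d\,\tau^{p/2-1}\cdot9/(2\eta)$. This is at most $\eta$ when $\tau$ is small enough. $\square$

**Proof of Theorem 3.** Take a game from Fact A with $\delta<\min\{\eta,\ \eta^2\tau^2/18\}$. We build a $d$-system $I$ whose variables are the pairs $(b,x)$, where $b$ is a right vertex and $x\in\{0,1\}^K$.

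To draw a clause, choose a uniform left vertex $a$ and $d$ independent random edges $(a,b_1),\dots,(a,b_d)$. Draw $(x^1,\dots,x^d)\sim\mu^K$. Resample each bit independently with probability $\eta$, obtaining $\tilde x^1,\dots,\tilde x^d$. The $k$-th entry of the clause is

$$(b_k,\ \tilde x^k\circ\psi_{ab_k}),\qquad\text{where }(x\circ\psi)_i=x_{\psi(i)}.$$

Since $d$ and $K$ are constants, $I$ has polynomial size. We establish two facts.

1. *In the Yes case, $\operatorname{opt}(I)\ge(1/2-\eta)(1-\eta)^d/9$.*

   Assign $x_{\operatorname{label}(b)}$ to the variable $(b,x)$. If all edges at $a$ are satisfied, the entries of the clause receive the bits $\tilde x^k_{\operatorname{label}(a)}$. These equal $(1,0,\dots,0)$ with probability at least $(1-\eta)^d/9$.

2. *In the No case, $\operatorname{opt}^*(I)\le\gamma_d+2\eta$.*

   Suppose that some assignment $f$ with values in $[0,1]$ has a larger value. For a right vertex $b$, write $f_b=f(b,\cdot)$. For a left vertex $a$, let $f_a(x)=\mathbb E_b\,f_b(x\circ\psi_{ab})$, where the average is over the edges at $a$. Conditional on $a$, the value of the assignment is the left side of (5) for $f_a$. This exceeds $\gamma_d+\eta$ for at least a fraction $\eta$ of the left vertices.

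   By Lemma 4, each such vertex $a$ has a coordinate $i_a$ with $\operatorname{Inf}_{i_a}(f_a)>\tau$. Use $i_a$ as its label. By convexity,
   $$\mathbb E_b\operatorname{Inf}_{\psi_{ab}^{-1}(i_a)}(f_b)>\tau.$$
   Hence, for at least a fraction $\tau/2$ of the edges at $a$, the coordinate $\psi_{ab}^{-1}(i_a)$ belongs to the list $\{i:\operatorname{Inf}_i(f_b)\ge\tau/2\}$. By (4), this list has at most $9/(\eta\tau)$ elements.

   Give each right vertex a uniform label from its list, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\eta\cdot(\tau/2)\cdot(\eta\tau/9)>\delta$, a contradiction.

Apply Lemma 2 with $h\ge\eta^{-2}$, and then Lemma 3. We obtain MNL instances with overlap at most $d$ for which it is NP-hard to distinguish

$$Z(r)\ge\frac{(1/2-\eta)(1-\eta)^d}{9(1+\eta)}\qquad\text{from}\qquad Z(r)\le\gamma_d+5\eta.$$

Taking $\eta$ small proves hardness for every $\alpha>18\gamma_d$.

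Under the Unique Games Conjecture, the Yes case has a labeling that satisfies a fraction $1-\delta$ of all edges. The $d$ sampled edges are then all satisfied with probability at least $1-d\delta$. This replaces the factor $1/2-\eta$ and gives $9\gamma_d$.

For the bound $11/12$, view a loopless digraph as a 2-system. Its optimum is the maximum directed cut, as a fraction of the total arc weight. The objective is multilinear, so $\operatorname{opt}^*=\operatorname{opt}\ge1/4$. Håstad [16] shows that approximating this value within any constant ratio above $11/12$ is NP-hard. Lemmas 2 and 3 preserve the value up to an arbitrarily small error, with overlap at most 2.

The statements about $V^{CDLP}$ follow from (3). $\square$

Theorem 3 concerns optimal values, so it also applies to upper bounds. Unless P = NP, no polynomial-time upper bound on the CDLP with MNL segments has a worst-case ratio below $1/(18\gamma_d)$. By Theorems 1 and 2, the plain segment-based relaxation already has ratio $1/\gamma_d$.

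### 6.2 General regular segments

To solve the subproblem, the isolation algorithm needs only an optimal set for each segment and access to the choice probabilities. With this information, its ratio is exactly optimal.

**Theorem 4** *Fix $d\ge2$ and $\epsilon>0$. Consider a randomized algorithm that receives the fares, the arrival rates, the consideration sets and one optimal offer set for each segment. It may query all the probabilities $P_{lj}(S)$ at any set $S$. Suppose that, on every regular instance with overlap at most $d$, it returns a set of expected value at least $(\gamma_d+\epsilon)Z(r)$. Then it makes $2^{\Omega(n)}$ queries in the worst case.*

**Proof.** Choose $\eta$ with $1/\eta$ an integer and $6\eta\le\min\{\epsilon,1/2\}$. As in the proof of Theorem 2, fix an ordered $d$-system $I$ with $\operatorname{opt}(I)\le\gamma_d+\eta$. The segments are the variables $u$ with head weight $W_u>0$, and their rates are $\lambda_u=W_u\eta^{\ell(u)}$. Their number $L$ is a constant.

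Let $k$ be a large multiple of $1/\eta$. Replace each clause by $kL/\eta$ *groups*, each containing $6/\eta$ products. If the clause has head $u$, these products have fare $\eta^{-\ell(u)}$. Thus $n=\Theta(k)$. Segment $u$ considers the products of the clauses that contain $u$, so the overlap is at most $d$. Let $B_u$ be the set of products of the clauses in which $u$ is a tail.

Let $\phi$ be a monotone submodular function on sets of products, with values in $[0,1]$ and $\phi(\emptyset)=0$. Given an offer set $S$, put $X=S\cap B_u$. A customer of segment $u$ behaves as follows:

- She buys $j\in X$ with probability $\phi(X\cap\{1,\dots,j\})-\phi(X\cap\{1,\dots,j-1\})$.
- With the remaining probability $1-\phi(X)$, she draws a clause with head $u$ in proportion to its weight, and then one of its groups uniformly. She buys the first offered product in that group, if there is one.

Submodularity and monotonicity make this model regular. The products of the clauses with head $u$ form an optimal set for segment $u$, since every customer then pays the highest fare in $C_u$. We give these sets to the algorithm. They do not depend on $\phi$, and they show that $\bar Z(r)=1$.

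Let $H$ contain one product from each group, chosen independently and uniformly. We compare

$$\phi_0(X)=\frac{\min\{|X|,\,k\}}k\qquad\text{and}\qquad\phi_H(X)=\frac{\min\{|X|,\ k,\ |X\setminus H|+\eta k\}}k.$$

Both are rank functions of truncated partition matroids, divided by $k$, so both are admissible. We establish three facts.

1. *Under $\phi_H$, we have $Z(r)\ge1-\eta$.*

   Offer $H$. Every group contains an offered product, and $\phi_H(H\cap B_u)\le\eta$ for every $u$.

2. *Under $\phi_0$, every set $S$ has value at most $\gamma_d+3\eta$.*

   Purchases from the sets $B_u$ contribute at most $\sum_u\eta W_u=\eta$. To bound the other purchases, assign 1 to the segments with $|S\cap B_u|<k$, and 0 to all other variables. A group earns revenue from its head only if the group meets $S$ and the head is assigned 1. This revenue is at most the weight of the clause times $\eta/(kL)$.

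   The groups of satisfied clauses therefore earn at most $\operatorname{opt}(I)$. Any other group that earns revenue meets $S\cap B_u$ for some $u$ assigned 1. There are fewer than $kL$ such groups, and together they earn at most $\eta$.

3. *For a fixed $S$, the two models have the same choice probabilities, except with probability at most $L2^{-\eta k}$ over $H$.*

   They agree for segment $u$ if the first $k$ elements of $S\cap B_u$ (or all of them, if there are fewer) include at most $\eta k$ elements of $H$. Any given $\eta k$ products all belong to $H$ with probability at most $(\eta/6)^{\eta k}$. The failure probability for $u$ is thus at most
   $$\binom k{\eta k}(\eta/6)^{\eta k}\le(e/6)^{\eta k}\le2^{-\eta k}.$$

Suppose that the algorithm makes at most $Q$ queries, counting its output as one. Fix its random bits, and apply fact 3 to the sets that it queries under $\phi_0$. Except with probability $QL2^{-\eta k}$, it has the same run and the same output value under $\phi_H$. No set has value above 1, so its expected value under $\phi_H$ is at most

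$$\gamma_d+3\eta+QL2^{-\eta k}.$$

By fact 1, the assumed guarantee requires at least $(\gamma_d+6\eta)(1-\eta)\ge\gamma_d+5\eta$. Hence $Q\ge2\eta\,2^{\eta k}/L=2^{\Omega(n)}$. $\square$

## 7 Conclusions

The worst-case cost of overlapping segments is controlled by the number of segments that share a product, whatever the size of the network. For regular choice models, the worst-case gain from observing segments is exactly $d^d/(d-1)^{d-1}$. This is also the exact worst-case ratio of the segment-based relaxation to the CDLP. For MNL segments, the best polynomial-time approximation ratio is $\Theta(1/d)$ unless P = NP.

Our results do not determine the best constant for MNL segments. It lies between $\gamma_d$ and $\min\{11/12,\,18\gamma_d\}$, and the case $d=2$ is of particular interest. The guarantees are also worst-case statements, and we have not tested the isolation algorithm numerically. It can be run alongside the greedy heuristic of [23], keeping the better column at each iteration, without losing its guarantee.
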